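\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[boxed,noline,ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\LL}{\mathcal L}

\begin{document}
\title{Gap-Independent Error Estimates for a Multiplicative Augmented Subspace Method for Ground States with Periodic Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence factor of the augmented subspace method deteriorates as the spectral gap closes. We show that, for ground states, this dependence disappears if the coarse space is multiplied by the fine function instead of being enlarged by it. We treat linear Schr\"odinger and defocusing Gross--Pitaevskii problems on a periodic box in at most three dimensions, with a bounded potential and a $W^{p,\infty}$ diffusion matrix. Each step consists of one linear boundary value problem with a fixed, sufficiently large shift and one exactly solved coarse eigenvalue problem. For coarse elements of degree $p=1$ or $2$ and small mesh size $H$, every step reduces an energy-type error by a factor $O(H^p)$, up to the fine discretization error. The factor and the mesh condition are independent of the gap and of the size of the box. The meshes need only be quasi-uniform, and no discrete maximum principle is assumed. For low excited states of the linear problem, with exact solves and an accurate ground state, the factor depends only on gaps relative to the excitation energies.
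\end{abstract}

\section{Introduction}
Ground states of crystals, disordered media and Bose--Einstein condensates often have to be computed on domains much larger than the length scale of the coefficients. The lowest eigenvalues are then crowded together. Their spacing decays with the size of the domain, and it can be exponentially small when distant potential wells compete. A useful eigensolver for such problems should be insensitive to this spacing.

The augmented subspace method grew out of the two-grid method \cite{XuZhou} and the multilevel correction method \cite{LinXie,XuXieZhang}, and it has also been applied to condensates \cite{XieXie}. Each step computes a function $\widehat u$ from a linear boundary value problem on the fine level. It then solves an eigenvalue problem in $V_H+{\rm span}\{\widehat u\}$, where $V_H$ is a coarse finite element space. Dang, Wang, Xie and Zhou \cite{DWXZ} proved that a step reduces the error by a factor $O(H^2)$ under full elliptic regularity. Their constant grows like an inverse power of the spectral gap, which is assumed to be bounded below. Some such assumption is necessary: once the gap is smaller than the coarse eigenvalue error, the method has a wrong fixed point (Remark \ref{Rem_Additive}).

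Our purpose is to remove the gap from the convergence theory for ground states. We replace the sum $V_H+{\rm span}\{\widehat u\}$ by the product
\[
V_{H,h}=\widehat u\,V_H=\{\widehat u\,w:\ w\in V_H\}.
\]
This space still uses one fine function, and its matrices have the size and sparsity pattern of the coarse problem. For coarse elements of degree $p\in\{1,2\}$, Theorem \ref{Thm_Main} gives
\begin{equation}\label{Intro_Estimate}
\D(u^{(\ell+1)})\le C(\sqrt\sigma H)^p\,\D(u^{(\ell)})+C\sigma h .
\end{equation}
Here $\D^2$ is the energy error plus a relative Fisher information, $h$ is the fine mesh size, and $\sigma$ is a shift which dominates the size of the coefficients. We need $\sqrt\sigma H$ and $h/H$ to be small. Neither these conditions nor the constant $C$ involve the gap, the size of the domain or the number of nearly degenerate states. The estimate holds from the first step, without any assumption that the initial function is close to the ground state. With $p=2$ it recovers the second order of \cite{DWXZ}.

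The result is proved for linear and defocusing Gross--Pitaevskii problems in dimension $d\le3$, with bounded potentials, $W^{p,\infty}$ diffusion matrices and exact coarse solves. The boundary conditions are periodic, but the coefficients may be disordered inside the box. Dirichlet conditions are not covered.

Multiplicative coarse corrections are not new. They appear in the coarse-mesh rebalancing of Wachspress \cite{Wachspress}, in the exact interpolation scheme \cite{KGB} and in aggregation methods for Markov chains. The space $\widehat uV_H$ is also a partition of unity space in the sense of \cite{MelenkBabuska}. Local convergence has been proved for aggregation \cite{EarleVanKoten} and for an additive form of exact interpolation \cite{Frankova}. Closest to our setting, Theisen and Stamm \cite{TheisenStamm} multiply a partition of unity by the ground state of a unit cell and obtain a preconditioner that is robust in the length of the domain. They need a periodic potential, so that this function and a nearly optimal shift are known beforehand.

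Recent two-level estimates remove the gaps inside a computed cluster but retain the gap around it \cite{LiangXu}. For the Gross--Pitaevskii problem, the rate in \cite{Henning} depends on the gap, and the linear rate in \cite{LiZhengZhang} is local. For matrices with a Perron--Frobenius sign pattern, the gap can be avoided by moving the shift towards the eigenvalue \cite{Noda,AJSS}. This leads to nearly singular systems, and finite element matrices generally lack the required signs. We are not aware of an earlier estimate of the form (\ref{Intro_Estimate}).

Section 2 develops gap-independent approximation results for product spaces. Section 3 presents the method and proves (\ref{Intro_Estimate}). Section 4 applies the same spaces to clustered excited states, and Section 5 lists what remains open.

\section{Discretization by multiplicative finite element spaces}
Let $\Omega$ be a box in $\mathbb R^d$, $d\le3$, with side lengths $R_1,\dots,R_d$ and opposite faces identified. Distances $|x-y|$ and balls $B_r(y)$ are understood periodically, and $V=H^1(\Omega)$ consists of periodic functions. We write $Lv=-\nabla\cdot(\A\nabla v)$ and
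\[
a(v,w)=\int_\Omega(\A\nabla v\cdot\nabla w+Wvw),\qquad b(v,w)=\int_\Omega vw,\qquad E(v)=a(v,v)+\frac\beta2\int_\Omega v^4 ,
\]
and $\|\cdot\|_b$ is the $L^2$ norm. Fix $p\in\{1,2\}$. The matrix $\A$ is symmetric with $\alpha I\le\A\le\alpha^{-1}I$, and $\Lambda>0$ is a number such that
\begin{equation}\label{Data}
\|D^j\A\|_{L^\infty}\le\Lambda^{j/2}\ \ (1\le j\le p),\qquad 0\le W\le\Lambda,\qquad 0\le\beta\le\Lambda|\Omega|,\qquad R_i\ge\Lambda^{-1/2}.
\end{equation}
The case $\beta=0$ is the linear eigenvalue problem.

All meshes are conforming, simplicial, shape-regular and quasi-uniform. The space $V_H\subset V$ consists of Lagrange elements of degree $p$ on a mesh of size $H$, with nodal basis $\{\varphi_i\}$ and interpolation operator $I_H$. \emph{Throughout the paper, the positive constants $c$ and $C$, and the meaning of ``small enough'', depend only on $d$, $\alpha$ and the mesh regularity.}

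A ground state in a subspace $X\subset V$ is a minimizer $u_X$ of $E$ over $\{v\in X:\|v\|_b=1\}$. It satisfies
\begin{equation}\label{Galerkin}
\B_X(u_X,v)=0\quad\forall v\in X,\qquad\text{where}\quad \B_X(v,w)=a(v,w)+b\big((\beta u_X^2-\lambda_X)v,w\big)
\end{equation}
and $\lambda_X=E(u_X)+\frac\beta2\int_\Omega u_X^4$. Expanding the square gives
\begin{equation}\label{Expansion}
E(v)-E(u_X)=\B_X(v,v)+\frac\beta2\|v^2-u_X^2\|_b^2\qquad\text{if }\|v\|_b=1 .
\end{equation}
For $X=V$ there is a unique positive ground state $u\in H^2(\Omega)$ \cite{CCM}, whose eigenvalue we denote by $\lambda$.

We use two classical facts. The first is Picone's identity: for positive $z\in H^2(\Omega)$ with $Lz$ bounded,
\begin{equation}\label{Picone}
\int_\Omega\Big(\A\nabla v\cdot\nabla v-\frac{Lz}{z}v^2\Big)=\int_\Omega z^2\A\nabla\frac vz\cdot\nabla\frac vz\qquad\forall v\in V .
\end{equation}
For $z=u$ the left-hand side is $\B_V(v,v)$. The second is a maximum principle: for numbers $\beta',m\ge0$,
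\begin{equation}\label{Maximum}
v>0\ \text{ and }\ Lv+\beta'v^3\le mv\quad\Longrightarrow\quad\beta'v^2\le m .
\end{equation}
For $\beta'>0$ it follows by testing with $(v-\sqrt{m/\beta'})_+$. Comparison with a constant function gives $0\le\lambda\le2E(u)\le3\Lambda$. Hence (\ref{Maximum}) yields
\begin{equation}\label{Bounds_u}
\beta u^2\le\lambda\le3\Lambda,\qquad|Lu|\le3\Lambda u .
\end{equation}

The error of a positive continuous $v\in V$ with $\|v\|_b=1$ is measured by
\begin{equation}\label{Def_D}
\D(v)^2=E(v)-E(u)+\int_\Omega u^2\Big|\nabla\log\frac vu\Big|^2 .
\end{equation}
Let $\delta$ be the gap between the two lowest eigenvalues of $L+W+\beta u^2$, and put $\lambda(v)=E(v)+\frac\beta2\int_\Omega v^4$. Then
\begin{equation}\label{Consequences}
\beta\|v^2-u^2\|_b^2\le2\D(v)^2,\qquad \delta\|v-u\|_b^2\le2\D(v)^2,\qquad|\lambda(v)-\lambda|\le2\D(v)^2+\sqrt{2\lambda}\,\D(v).
\end{equation}
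The first bound follows from (\ref{Expansion}). The second uses $\B_V(v,v)\ge\delta(1-b(u,v)^2)$ and $0\le b(u,v)\le1$. The third uses $v^4-u^4=(v^2-u^2)^2+2u^2(v^2-u^2)$ and (\ref{Bounds_u}). For $\beta=0$ we simply have $0\le\lambda(v)-\lambda\le\D(v)^2$.

The method will contain a shift $\sigma$. The change of variables $x\mapsto\sqrt\sigma x$, followed by renormalization in $L^2$, acts as
\begin{equation}\label{Scaling}
(\sigma,\ \Lambda,\ H,\ h,\ \D)\ \longmapsto\ (1,\ \Lambda/\sigma,\ \sqrt\sigma H,\ \sqrt\sigma h,\ \D/\sqrt\sigma).
\end{equation}
For the rest of this section we use these units and assume $\Lambda\le1/100$ and $H\le1/4$.

For a positive weight $\omega$, set $\|v\|_{j,\omega}^2=\sum_{i\le j}\int_\Omega\omega^2|D^iv|^2$. If $|\nabla\log\omega|\le C$ and $1\le r\le3$, then $\|v\|_{0,\omega}^2$ is equivalent to $\int_\Omega\omega(y)^2\|v\|_{L^2(B_r(y))}^2\,dy$. Estimates on balls therefore imply weighted estimates on $\Omega$. We refer to this step as \emph{summation}.

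\begin{lemma}\label{Lem_Gradient}
Let $\Lambda\le\Gamma\le1$, and let $z\in H^2(\Omega)$ be positive with $|Lz|\le\Gamma z$. Then, with $C_0=C_0(d,\alpha)$,
\[
|\nabla\log z|\le C_0\sqrt\Gamma,\qquad\|D^2z/z\|_{L^4(B_3(y))}\le C\quad\forall y\in\Omega .
\]
\end{lemma}
\begin{proof}
Extend $z$ periodically to $\mathbb R^d$ and pass to the variable $\sqrt\Gamma x$. The equation becomes $Lz=qz$ with $|q|\le1$ and $|D\A|\le1$. Harnack's inequality and interior $W^{2,4}$ regularity \cite[Theorems 8.20 and 9.11, Lemma 9.16]{GT} give $\|z\|_{W^{2,4}(B_3(y))}\le Cz(y)$. Since $W^{2,4}\subset C^1$, scaling back proves the first bound. The second is the case $\Gamma=1$.
\end{proof}

We write $\LL_zg=-z^{-2}\nabla\cdot(z^2\A\nabla g)$, so that
\begin{equation}\label{Product}
L(zg)=g\,Lz+z\,\LL_zg .
\end{equation}

\begin{lemma}\label{Lem_Regularity}
Let $z>0$ with $|Lz|\le z$, and let $1\le m\le p$. If $g\in V$ and $\LL_zg\in H^{m-1}(\Omega)$, then $g\in H^{m+1}(\Omega)$ and
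\[
\|D^{m+1}g\|_{0,z}\le C\big(\|\LL_zg\|_{m-1,z}+\|\nabla g\|_{0,z}\big).
\]
\end{lemma}
\begin{proof}
We have $Lg=\LL_zg+2\A\nabla\log z\cdot\nabla g$. Apply the interior $H^2$ estimate \cite[Theorem 8.8]{GT} to $g$ minus its mean on $B_3$. With Lemma \ref{Lem_Gradient} and the Poincar\'e inequality,
\[
\|\nabla g\|_{H^1(B_2)}\le C\big(\|\LL_zg\|_{L^2(B_3)}+\|\nabla g\|_{L^2(B_3)}\big).
\]
Lemma \ref{Lem_Gradient} and $H^1\subset L^4$ also give $\|\A\nabla\log z\cdot\nabla g\|_{H^1(B_2)}\le C\|\nabla g\|_{H^1(B_2)}$. For $m=2$, the interior $H^3$ estimate \cite[Theorem 8.10]{GT} then bounds $\|D^3g\|_{L^2(B_1)}$ by $C(\|\LL_zg\|_{H^1(B_3)}+\|\nabla g\|_{L^2(B_3)})$. Summation with the weight $z$ finishes the proof.
\end{proof}

We now define the spaces to be studied. Put $[\xi]=\sup_y\|\xi\|_{H^1(B_1(y))}$. A space $X=\widetilde zV_H$ with $\widetilde z=z(1+\xi)$ is called \emph{admissible} if $\xi\in V$ is continuous and
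\begin{equation}\label{Admissible}
z>0,\qquad|Lz|\le z,\qquad\|\xi\|_{L^\infty}\le H^{1/2},\qquad[\xi]\le H .
\end{equation}
In the method, $z$ will be the exact solution of a boundary value problem and $\xi$ its relative finite element error.

Set $\Pi v=\widetilde z\,I_H(v/z)$. The embeddings $H^1\subset L^4$ and $H^2\subset W^{1,4}\subset L^\infty$, and the $W^{1,4}$ stability of $I_H$, give
\begin{equation}\label{Multiplier}
\|\xi I_Hg\|_{H^1(B_1(y))}\le C[\xi]\,\|g\|_{H^2(B_2(y))}\qquad\forall\xi\in V .
\end{equation}
For $g=v/z$, Lemma \ref{Lem_Gradient} gives $z(y)\|g\|_{H^2(B_2(y))}\le C\|v\|_{H^2(B_2(y))}$. Since $v-\Pi v=z(g-I_Hg)-z\xi I_Hg$, the standard interpolation estimates \cite{BrennerScott} imply
\begin{equation}\label{Interpolation}
H^{-1}\|v-\Pi v\|_{H^1(B_1(y))}+H^{-1/2}\|v-\Pi v\|_{L^\infty(B_1(y))}\le C\|v\|_{H^2(B_2(y))} .
\end{equation}

The next lemma controls Galerkin errors relative to the local size of the solution. Its proof uses the superapproximation device of Nitsche and Schatz \cite{NitscheSchatz}.

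\begin{lemma}\label{Lem_Relative}
There is a constant $\mu\in(0,1]$, depending only on $d$, $\alpha$ and the mesh regularity, with the following property. Let $X$ be admissible, let $\frac12\le q\le3$, and let $f$ be a positive continuous function with
\begin{equation}\label{Tempered}
f(x)\le2e^{\mu|x-y|/2}f(y)\qquad\forall x,y\in\Omega .
\end{equation}
If $(L+q)v=f$ and $Pv$ is the Galerkin approximation of $v$ in $X$, then for every $y$,
\[
|(v-Pv)(y)|\le CH^{1/2}f(y),\qquad\|v-Pv\|_{H^1(B_1(y))}\le CHf(y).
\]
\end{lemma}
\begin{proof}
Let $a_q$ be the bilinear form of $L+q$, and let $|\nabla\log\omega|\le\mu\le1$. For $\chi\in V$ we have $a_q(\chi,\omega^2\chi)\ge(c-C\mu)\|\chi\|_{1,\omega}^2$. For small $\mu$, this inequality, the interior $H^2$ estimate and summation give
\begin{equation}\label{Weighted_H2}
\|\zeta\|_{2,\omega}\le C\|(L+q)\zeta\|_{0,\omega}\qquad\forall\zeta\in H^2(\Omega).
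\end{equation}

For $\chi=\widetilde zg\in X$, put $\chi^*=\widetilde zI_H(\omega^2g)\in X$. On an element $K$, let $\omega_K$ be a value of $\omega$. The function
\[
r=\omega^2g-I_H(\omega^2g)=(I-I_H)\big((\omega^2-\omega_K^2)g\big)
\]
satisfies $|r|+H|\nabla r|\le C\mu H\omega_K^2\|g\|_{L^\infty(K)}$ on $K$. Moreover, $H\|\nabla\xi\|_{L^2(K)}\le H^2\le H^{d/2}$. The inverse inequality therefore gives $\|\widetilde zr\|_{H^1(K)}\le C\mu\omega_K^2\|\chi\|_{L^2(K)}$, and so $\|\omega^2\chi-\chi^*\|_{1,1/\omega}\le C\mu\|\chi\|_{0,\omega}$. We fix $\mu$ so small that (\ref{Weighted_H2}) holds and
\[
a_q(\chi,\chi^*)\ge c\|\chi\|_{1,\omega}^2,\qquad\|\chi^*\|_{1,1/\omega}\le C\|\chi\|_{1,\omega}.
\]

Take $\chi=\Pi v-Pv$ and $e=v-Pv$. Galerkin orthogonality gives $a_q(\chi,\chi^*)=a_q(\Pi v-v,\chi^*)$. Hence (\ref{Interpolation}) and summation yield $\|e\|_{1,\omega}\le CH\|v\|_{2,\omega}$. Next solve $(L+q)\zeta=\omega^2e$ and use (\ref{Weighted_H2}) with the weight $1/\omega$:
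\[
\|e\|_{0,\omega}^2=a_q(e,\zeta-\Pi\zeta)\le CH\|e\|_{1,\omega}\|\zeta\|_{2,1/\omega}\le CH\|e\|_{1,\omega}\|e\|_{0,\omega}.
\]
Thus $\|e\|_{0,\omega}\le CH^2\|v\|_{2,\omega}$.

Finally, choose $\omega(x)=e^{-\mu|x-y|}$. By (\ref{Tempered}) and (\ref{Weighted_H2}), $\|v\|_{2,\omega}\le Cf(y)$, which proves the $H^1$ bound. If $y\in K$, the inverse inequality for $\chi$ and (\ref{Interpolation}) give
\[
|e(y)|\le C\|v-\Pi v\|_{L^\infty(K)}+CH^{-d/2}\|e\|_{L^2(K)}\le C(H^{1/2}+H^{2-d/2})f(y).
\]
This is the pointwise bound, because $d\le3$.
\end{proof}

From now on we fix
\begin{equation}\label{Epsilon}
\varepsilon=\min\big\{1/100,\ (\mu/(20C_0))^2\big\}\qquad\text{and assume}\quad\Lambda\le\varepsilon .
\end{equation}
The following theorem takes the place of Perron--Frobenius theory, which does not apply to the matrices of $X$.

\begin{theorem}\label{Thm_Positive}
Let $X$ be admissible with $|Lz|\le10\varepsilon z$, and let $H$ be small enough. Then the ground state $u_X$ is unique up to sign and can be chosen positive. It has the following properties.
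\begin{enumerate}
\item[(i)] $f=u_X$ satisfies (\ref{Tempered}), $\beta u_X^2\le1$, and $0\le\lambda_X\le5\varepsilon$.
\item[(ii)] The solution $U\in V$ of $(L+W+\beta u_X^2+1)U=(\lambda_X+1)u_X$ satisfies
\[
|U-u_X|\le CH^{1/2}u_X,\qquad U>0,\qquad|LU|\le10\varepsilon U .
\]
\item[(iii)] $E(v)-E(u_X)\ge c\int_\Omega u_X^2|\nabla(v/u_X)|^2$ for all $v\in X$ with $\|v\|_b=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $0\le t\le1$, let $E_t$ be the energy with potential $W_t=tW-(1-t)Lz/z$ and interaction constant $t\beta$. Consider it on the admissible space $X_t=\widetilde z_tV_H$, where $\widetilde z_t=z(1+t\xi)$. Let $J$ be the set of those $t$ for which some ground state $u_t$ is positive, satisfies (\ref{Tempered}), and has $t\beta u_t^2\le1$. We derive stronger properties for $t\in J$ and then show that $J=[0,1]$.

\emph{Step 1: improved bounds.} Let $t\in J$, let $\lambda_t$ be the eigenvalue of $u_t$, and put $M=\max\{\varepsilon,\|W_t\|_{L^\infty}\}\le10\varepsilon$. By (\ref{Interpolation}) for $X_t$, we have $|\Pi1-1|\le CH^{1/2}$ and $\|\nabla\Pi1\|_b^2\le CH^2|\Omega|$. The trial function $\Pi1/\|\Pi1\|_b$ gives
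\[
E_t(u_t)\le M+\varepsilon/2+CH^{1/2}\le2M .
\]
It follows that $\frac{t\beta}2\int_\Omega u_t^4\le3M$ and $-M\le\lambda_t\le5M$.

Put $q=1+W_t+t\beta u_t^2\in[\frac12,3]$, and solve $(L+q)U=(\lambda_t+1)u_t$. By (\ref{Galerkin}), $u_t$ is the Galerkin approximation of $U$ in $X_t$. Lemma \ref{Lem_Relative} gives $|U-u_t|\le CH^{1/2}u_t$. Hence $U>0$ and
\[
LU=\big(\lambda_t-W_t-t\beta u_t^2+O(H^{1/2})\big)U .
\]
In particular, $LU+(1-CH^{1/2})t\beta U^3\le(6M+CH^{1/2})U$. By (\ref{Maximum}) we obtain $t\beta u_t^2\le7M$, and then
\begin{equation}\label{Bound_U}
|LU|\le10M\,U\le100\varepsilon\,U .
\end{equation}
Lemma \ref{Lem_Gradient} and (\ref{Epsilon}) give $|\nabla\log U|\le\mu/2$. Therefore
\begin{equation}\label{Improved}
u_t(x)\le(1+CH^{1/2})\,e^{\mu|x-y|/2}u_t(y),\qquad t\beta u_t^2\le0.7 .
\end{equation}
For small $H$, both inequalities are strictly stronger than those defining $J$.

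\emph{Step 2: a discrete Picone inequality.} Write $u_t=\widetilde z_tw$ with $w=\sum_iw_i\varphi_i$. By (\ref{Admissible}), Lemma \ref{Lem_Gradient} and (\ref{Improved}), $0<\max_Kw\le(1+CH^{1/2})\min_Kw$ on every element $K$. Any $v\in X_t$ can thus be written as $v=\widetilde z_t\sum_iw_is_i\varphi_i$.

Let $\B$ be the form (\ref{Galerkin}) of the problem with parameter $t$, and put $\B_{ij}=\B(\widetilde z_t\varphi_i,\widetilde z_t\varphi_j)$. Since $\sum_j\B_{ij}w_j=0$,
\begin{equation}\label{Discrete_Picone}
\B(v,v)=-\frac12\sum_{i,j}\B_{ij}w_iw_j(s_i-s_j)^2=\sum_K\Big(-\frac12\sum_{i,j}\B^K_{ij}w_iw_j(s_i-s_j)^2\Big),
\end{equation}
where $\B^K$ is the element matrix. Let $z_K$ be a value of $z$ on $K$. From (\ref{Admissible}) and $d\le3$,
\[
\|\nabla(\widetilde z_t\varphi_i)-z_K\nabla\varphi_i\|_{L^2(K)}\le Cz_K\big(H^{(d-1)/2}+H^{d/2}+H\big)\le Cz_KH^{(d-1)/2}.
\]
The zero order coefficient of $\B$ is bounded by $2$ in modulus. With $m_K=\min_Ku_t$ and $S^K_{ij}=\int_K\A\nabla\varphi_i\cdot\nabla\varphi_j$, we conclude that
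\[
\B^K_{ij}w_iw_j=m_K^2\big(S^K_{ij}+O(H^{d-3/2})\big).
\]
Let $\rho_K=\max|s_i-s_j|$, taken over the nodes of $K$. The rows of $S^K$ sum to zero, so
\[
-\frac12\sum_{i,j}S^K_{ij}(s_i-s_j)^2=\sum_{i,j}S^K_{ij}s_is_j\ge cH^{d-2}\rho_K^2 .
\]
For small $H$, the contribution of $K$ to (\ref{Discrete_Picone}) is therefore at least $c\,m_K^2H^{d-2}\rho_K^2$, whatever the signs of the individual entries. For a node $j$ of $K$ we have $v/u_t-s_j=\sum_iw_i(s_i-s_j)\varphi_i/w$, so $|\nabla(v/u_t)|\le C\rho_K/H$ on $K$. This proves
\begin{equation}\label{Coercive}
\B(v,v)\ge c\int_\Omega u_t^2|\nabla(v/u_t)|^2\qquad\forall v\in X_t .
\end{equation}
By (\ref{Expansion}), the only ground states in $X_t$ are $\pm u_t$.

\emph{Step 3: continuation.} By (\ref{Picone}), $z/\|z\|_b$ is a ground state for $t=0$, and Lemma \ref{Lem_Gradient} shows that $0\in J$. The energy and the norm of $\widetilde z_tw$ are continuous in $(t,w)$, and the pairs with norm one form a compact set. Hence, if $t_n\to t$, every sequence of ground states for $t_n$ has a subsequence that converges uniformly to a ground state for $t$.

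A normalized nonnegative function satisfying (\ref{Tempered}) is positive, so $J$ is closed. If $t\in J$, Step 2 shows that the ground states for nearby parameters are, up to sign, uniformly close to $u_t$. Since $\min_\Omega u_t>0$, (\ref{Improved}) shows that these parameters belong to $J$. Thus $J$ is also open, and $J=[0,1]$.

At $t=1$ we have $M=\varepsilon$ and $\lambda_X\ge0$. Step 1 gives (i) and (ii), while (\ref{Expansion}) and (\ref{Coercive}) give (iii).
\end{proof}

Estimates for Ritz vectors in Sobolev norms contain the gap, as in \cite[Section 2]{DWXZ}. In the measure $\D$ the gap is not needed.

\begin{theorem}\label{Thm_Cea}
Under the conditions of Theorem \ref{Thm_Positive}, let $1\le m\le p$ and suppose that $g=u/z\in H^{m+1}(\Omega)$. Then
\[
\D(u_X)\le C\eta,\qquad\text{where}\quad\eta=H^m\|D^{m+1}g\|_{0,z}+[\xi].
\]
\end{theorem}
\begin{proof}
By (\ref{Bounds_u}) and Lemma \ref{Lem_Gradient}, $|\nabla\log g|\le C$. Hence $e_0=(I_Hg-g)/g$ satisfies
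\[
|e_0|\le CH,\qquad|\nabla e_0|\le C,\qquad\|e_0\|_{1,u}\le CH^m\|D^{m+1}g\|_{0,z}.
\]
Summation and $\|u\|_b=1$ give $\|\xi\|_{1,u}\le C[\xi]$. Therefore $\Pi u=u(1+e_0)(1+\xi)=u(1+e_1)$, where $|e_1|\le CH^{1/2}$ and $\|e_1\|_{1,u}\le C\eta$. Since $|\,\|\Pi u\|_b-1|\le\|e_1\|_{0,u}$, the normalized function $v=\Pi u/\|\Pi u\|_b\in X$ has the form
\[
v=u(1+e),\qquad|e|\le\tfrac12,\qquad\|e\|_{1,u}\le C\eta .
\]
By (\ref{Expansion}), (\ref{Picone}) and (\ref{Bounds_u}), $E(v)-E(u)\le C\eta^2$. Since $E(u)\le E(u_X)\le E(v)$, both $E(u_X)-E(u)$ and $E(v)-E(u_X)$ are at most $C\eta^2$. Theorem \ref{Thm_Positive}(iii) then gives
\[
\int_\Omega v^2\Big|\nabla\log\frac v{u_X}\Big|^2=\int_\Omega u_X^2\Big|\nabla\frac v{u_X}\Big|^2\le C\eta^2 .
\]
Finally, $v\ge u/2$ and $\log(u_X/u)=\log(1+e)-\log(v/u_X)$, so $\|\nabla\log(u_X/u)\|_{0,u}\le C\eta$.
\end{proof}

\section{Multiplicative augmented subspace method and its error estimates}
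We return to the original units. The fine space $V_{h_\ell}$ in step $\ell\ge2$ is either a linear finite element space of mesh size $h_\ell$, or $V$ itself, in which case we set $h_\ell=0$. The meshes need not be nested. All integrals and all discrete problems in Algorithm \ref{Alg_Ground} are assumed to be evaluated and solved exactly.

\begin{algorithm}[hbt!]
\caption{Multiplicative augmented subspace method for the ground state}\label{Alg_Ground}
\begin{enumerate}
\item Choose $\widehat u^{(1)}>0$ with $|L\widehat u^{(1)}|\le\Lambda\widehat u^{(1)}$, for example $\widehat u^{(1)}=1$. Put $\ell=1$.
\item Compute a ground state $u^{(\ell)}$ in $V_{H,h}=\widehat u^{(\ell)}V_H$ with $\int_\Omega u^{(\ell)}\ge0$, and its eigenvalue $\lambda^{(\ell)}$.
\item Compute $\widehat u^{(\ell+1)}\in V_{h_{\ell+1}}$ from the linear problem
\[
a(\widehat u^{(\ell+1)},v)+b\big((\beta|u^{(\ell)}|^2+\sigma)\widehat u^{(\ell+1)},v\big)=(\lambda^{(\ell)}+\sigma)\,b(u^{(\ell)},v)\quad\forall v\in V_{h_{\ell+1}} .
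\]
\item Increase $\ell$ by one and return to Step 2.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{Thm_Main}
There are positive constants $C_*$, $c_*$ and $C$, depending only on $d$, $\alpha$ and the mesh regularity, with the following property. Consider the periodic problem of Section 2 under assumption (\ref{Data}), and let
\begin{equation}\label{Conditions}
\sigma\ge C_*\Lambda,\qquad\sqrt\sigma H\le c_*,\qquad h_\ell\le c_*H\quad(\ell\ge2).
\end{equation}
Then the iterates of Algorithm \ref{Alg_Ground} are uniquely defined and positive. They satisfy $\D(u^{(1)})\le C\sigma H$ and, for all $\ell\ge1$,
\begin{equation}\label{Main_Estimate}
\D(u^{(\ell+1)})\le\gamma\,\D(u^{(\ell)})+C\sigma h_{\ell+1},\qquad\gamma=C(\sqrt\sigma H)^p\le\tfrac14 .
\end{equation}
\end{theorem}
\begin{proof}
Take $C_*=1/\varepsilon$. By (\ref{Scaling}) we may assume $\sigma=1$ and $\Lambda\le\varepsilon$.

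We first show by induction that every space $\widehat u^{(\ell)}V_H$ satisfies the conditions of Theorem \ref{Thm_Positive}. For $\ell=1$, take $z=\widehat u^{(1)}$ and $\xi=0$. Assume that the claim holds for $\ell$, and let $U$ be the function in Theorem \ref{Thm_Positive}(ii). Then $|LU|\le10\varepsilon U$, and $\widehat u^{(\ell+1)}$ is the Galerkin approximation of $U$ in $V_{h_{\ell+1}}$. If $h_{\ell+1}=0$, the two functions coincide. Otherwise, part (i) allows us to apply Lemma \ref{Lem_Relative} on the fine mesh, with linear elements and $\widetilde z=1$. In both cases
\begin{equation}\label{Fine_Error}
\widehat u^{(\ell+1)}=U(1+\xi),\qquad\|\xi\|_{L^\infty}\le Ch_{\ell+1}^{1/2},\qquad[\xi]\le Ch_{\ell+1}.
\end{equation}
For small $c_*$ this gives (\ref{Admissible}) with $z=U$ and completes the induction. None of the constants depends on $\ell$.

For the initial error, let $z=\widehat u^{(1)}$ and $g=u/z$. By (\ref{Bounds_u}), (\ref{Product}) and Lemma \ref{Lem_Gradient}, $|\LL_zg|+|\nabla g|\le Cg$. Since $\|g\|_{0,z}=1$, Lemma \ref{Lem_Regularity} and Theorem \ref{Thm_Cea} with $m=1$ give $\D(u^{(1)})\le CH$.

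To prove (\ref{Main_Estimate}), write $v=u^{(\ell)}$ and $z=\frac{\lambda+1}{\lambda^{(\ell)}+1}U$. This constant factor does not change the next space, which is $z(1+\xi)V_H$. Define
\[
\phi=\log\frac vu,\qquad\psi=\log\frac zu,\qquad\theta=\phi-\psi=\log\frac vz,\qquad n=\beta(v^2-u^2).
\]
By Theorem \ref{Thm_Positive} and (\ref{Bounds_u}), $|\theta|\le5\varepsilon+CH^{1/2}\le\frac14$. By (\ref{Def_D}), (\ref{Consequences}) and $\beta u^2\le1$,
\begin{equation}\label{Input}
\|\nabla\phi\|_{0,u}+\|n\|_{0,u}\le C\D(v).
\end{equation}

Put $F=Lz/z-Lu/u$. The potential $W$ cancels when the equations for $z$ and $u$ are inserted. Together with (\ref{Product}) for $z=ue^\psi$, this gives two expressions for $F$:
\begin{equation}\label{Equation_F}
F=(\lambda+1)(e^\theta-1)-n=\LL_u\psi-\A\nabla\psi\cdot\nabla\psi .
\end{equation}
Multiply by $u^2\theta$, integrate by parts and use $\nabla\theta=\nabla\phi-\nabla\psi$. We find
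\[
\int_\Omega u^2\Big((1+\theta)\,\A\nabla\psi\cdot\nabla\psi+(\lambda+1)(e^\theta-1)\theta\Big)=\int_\Omega u^2\big(\A\nabla\psi\cdot\nabla\phi+n\theta\big).
\]
Because $|\theta|\le\frac14$, the left-hand side is at least $c(\|\nabla\psi\|_{0,u}^2+\|\theta\|_{0,u}^2)$. The Cauchy--Schwarz inequality and (\ref{Input}) imply
\begin{equation}\label{Psi_Theta}
\|\nabla\psi\|_{0,u}+\|\theta\|_{1,u}\le C\D(v).
\end{equation}
Furthermore, $\nabla n=2\beta v^2\nabla\phi+2n\nabla\log u$ and $\beta v^2\le1$, so $\|n\|_{1,u}\le C\D(v)$. The first expression in (\ref{Equation_F}) now yields $\|F\|_{1,u}\le C\D(v)$.

Let $g=u/z=e^{-\psi}$. By (\ref{Product}), $\LL_zg=-Fg$. Since $zg=u$ and $|\nabla\log g|\le C$, Lemma \ref{Lem_Regularity} and (\ref{Psi_Theta}) give
\[
\|D^{p+1}g\|_{0,z}\le C\big(\|F\|_{1,u}+\|\nabla\psi\|_{0,u}\big)\le C\D(v).
\]
Theorem \ref{Thm_Cea} with $m=p$ and (\ref{Fine_Error}) then show that $\D(u^{(\ell+1)})\le CH^p\D(u^{(\ell)})+Ch_{\ell+1}$. Scaling back and decreasing $c_*$ if necessary proves (\ref{Main_Estimate}).
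\end{proof}

Summing the recursion (\ref{Main_Estimate}) gives a multilevel scheme with one linear problem per level.

\begin{corollary}\label{Cor_Multilevel}
Under the conditions of Theorem \ref{Thm_Main}, let $h_\ell=2^{2-\ell}h_2$, where $h_2=0$ is allowed. Then, for $\ell\ge2$,
\[
\D(u^{(\ell)})\le C\sigma\big(H\gamma^{\ell-1}+h_\ell\big),\qquad 0\le E(u^{(\ell)})-E(u)\le C\sigma^2\big(H\gamma^{\ell-1}+h_\ell\big)^2 .
\]
\end{corollary}

By (\ref{Consequences}), the bounds for the eigenvalue are also independent of the gap. The bound for $\|u^{(\ell)}-u\|_b$ has the prefactor $\delta^{-1/2}$. With exact fine solves, a small gap therefore adds only $O(\log(\sigma/\delta))$ steps to reach a prescribed $L^2$ accuracy.

\begin{remark}\label{Rem_Additive}
The additive method with one fine function cannot contract for all gaps. Let $\beta=0$, and suppose that the second eigenvalue $\lambda_2$ lies below the first Ritz value $\lambda_{1,H}$ of $V_H$. The eigenfunction $u_2$ is a Ritz vector in $V_H+{\rm span}\{u_2\}$. By interlacing, the second Ritz value of this space is at least $\lambda_{1,H}$. Hence $u_2$ is its lowest Ritz vector, and with exact solves it is a fixed point of the iteration.
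\end{remark}

\begin{remark}
The second order for $p=2$ requires no smoothness of $W$. Neither $u$ nor $z$ needs to be in $H^3$. Their quotient is in $H^3$ because the potential cancels in (\ref{Equation_F}).
\end{remark}

\begin{remark}
The coarse eigenvalue problem can itself have a small gap. The theorem confines this difficulty to a problem of dimension $O(|\Omega|\Lambda^{d/2})$, obtained by taking $\sigma$ and $H^{-2}$ proportional to $\Lambda$. This dimension does not depend on the gap, the fine mesh or the target accuracy. The fine problems remain uniformly coercive.
\end{remark}

\section{The application to clustered excited states}
In this section $\beta=0$, the fine solves are exact, and the units are chosen so that $\sigma=1$. Let $(\lambda_j,u_j)$ be the eigenpairs of $L+W$ in increasing order, so that $u_1=u$, and put $T=(L+W+1)^{-1}$.

We consider the block method of \cite[Algorithm 1]{DWXZ} with $V_H$ replaced by $zV_H$, where $z=u(1+\xi)\in V$ is a fixed approximation of the ground state. The first space $G_1\subset V$ is any space of finite dimension at least $k$. Given the $k$ lowest Ritz vectors $u_1^{(\ell)},\dots,u_k^{(\ell)}$ in $G_\ell$, the next space is
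\[
G_{\ell+1}=zV_H+{\rm span}\{Tu_1^{(\ell)},\dots,Tu_k^{(\ell)}\}.
\]
Fix $2\le i\le k$, put $\nu=\lambda_i-\lambda_1>0$, and define
\[
\|v\|_\nu^2=a(v,v)-\lambda_1\|v\|_b^2+\nu\|v\|_b^2 .
\]
Let $\mathcal S_\ell$ be the projection onto ${\rm span}\{u_1^{(\ell)},\dots,u_k^{(\ell)}\}$ that is orthogonal in this norm.

\begin{theorem}\label{Thm_Excited}
Assume (\ref{Data}) with $\beta=0$ and $\Lambda\le\varepsilon$. Let $H\le1/4$, $\nu\le1$ and $\lambda_i<\lambda_{k+1}$. Then, for every $\ell\ge1$,
\[
\|u_i-\mathcal S_{\ell+1}u_i\|_\nu\le C\,\frac{\lambda_{k+1}-\lambda_1}{\lambda_{k+1}-\lambda_i}\Big(H^p+\frac{[\xi]}{\sqrt\nu}\Big)\|u_i-\mathcal S_\ell u_i\|_\nu .
\]
\end{theorem}
\begin{proof}
By (\ref{Picone}), $\|uf\|_\nu^2=\int_\Omega u^2\A\nabla f\cdot\nabla f+\nu\|f\|_{0,u}^2$. Write $r=u_i-\mathcal S_\ell u_i=uf$ and $Tr=ug$. By (\ref{Product}), $(\LL_u+\lambda_1+1)g=f$. The operator $\LL_u$ is self-adjoint and nonnegative for the norm $\|\cdot\|_{0,u}$. Expansion in its eigenfunctions gives
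\[
\|\nabla g\|_{0,u}+\|\LL_ug\|_{1,u}\le C\|\nabla f\|_{0,u}\le C\|r\|_\nu,\qquad\|g\|_{0,u}\le\|f\|_{0,u}\le\nu^{-1/2}\|r\|_\nu .
\]
Lemma \ref{Lem_Regularity} with the weight $u$, (\ref{Multiplier}) and summation imply
\[
\|Tr-zI_Hg\|_\nu\le CH^p\|D^{p+1}g\|_{0,u}+C[\xi]\,\|g\|_{2,u}\le C\big(H^p+[\xi]/\sqrt\nu\big)\|r\|_\nu .
\]
Let $\mathcal P$ be the $\|\cdot\|_\nu$-orthogonal projection onto $G_{\ell+1}$. Since $u_i-(\lambda_i+1)Tr=(\lambda_i+1)T\mathcal S_\ell u_i\in G_{\ell+1}$ and $\lambda_i+1\le3$, we obtain
\begin{equation}\label{Best}
\|u_i-\mathcal Pu_i\|_\nu\le C\big(H^p+[\xi]/\sqrt\nu\big)\|r\|_\nu .
\end{equation}

It remains to pass from $\mathcal P$ to $\mathcal S_{\ell+1}$, for which we follow \cite[Section 2]{DWXZ}. Let $(\theta_j,x_j)$ be the Ritz pairs of $G_{\ell+1}$, with $x_j$ orthonormal in $L^2$. The Strang--Fix identity \cite[Lemma 6.4]{StrangFix} for the shifted form reads
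\[
(\theta_j-\lambda_i)\,b(\mathcal Pu_i,x_j)=2\nu\,b(u_i-\mathcal Pu_i,x_j).
\]
For $j>k$ we have $\theta_j\ge\lambda_{k+1}$, and the function $\theta\mapsto(\theta-\lambda_1+\nu)/(\theta-\lambda_i)^2$ decreases for $\theta>\lambda_i$. Bessel's inequality and $\nu\|\cdot\|_b^2\le\|\cdot\|_\nu^2$ give
\[
\|(\mathcal P-\mathcal S_{\ell+1})u_i\|_\nu^2=\sum_{j>k}\frac{4\nu^2(\theta_j-\lambda_1+\nu)}{(\theta_j-\lambda_i)^2}\,b(u_i-\mathcal Pu_i,x_j)^2\le8\Big(\frac{\lambda_{k+1}-\lambda_1}{\lambda_{k+1}-\lambda_i}\Big)^2\|u_i-\mathcal Pu_i\|_\nu^2 .
\]
Together with (\ref{Best}) and the triangle inequality, this proves the theorem.
\end{proof}

\begin{remark}
The corresponding quotient in \cite{DWXZ} is $\lambda_{k+1}/(\lambda_{k+1}-\lambda_i)$. It blows up when the low spectrum is compressed uniformly towards $\lambda_1>0$, whereas the quotient in Theorem \ref{Thm_Excited} does not change.

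The term $[\xi]/\sqrt\nu$ can be made smaller than $H^p$ by taking $z=u^{(m)}$ from Algorithm \ref{Alg_Ground}, with exact solves and under (\ref{Conditions}). Indeed, (\ref{Picone}) and (\ref{Consequences}) give $[\xi]\le C(1+\delta^{-1/2})\D(u^{(m)})/\min u$, and Lemma \ref{Lem_Gradient} gives $\min u\ge|\Omega|^{-1/2}e^{-{\rm diam}\,\Omega}$. Thus $m=O({\rm diam}\,\Omega+|\log\delta|+|\log H|)$ preliminary steps suffice. This count, unlike the factor in Theorem \ref{Thm_Main}, depends on the domain and on the gap.
\end{remark}

\section{Concluding remarks}
Multiplying the coarse space by the fine function gives an augmented subspace method for ground states whose convergence factor is $O(H^p)$, $p=1,2$, uniformly in the spectral gap and the size of the periodic box. Under (\ref{Data}) and (\ref{Conditions}), this holds for linear and defocusing nonlinear problems, for anisotropic diffusion, and on general quasi-uniform meshes.

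Several questions remain open. Dirichlet conditions and unbounded potentials are not covered, because $\nabla\log u$ is then unbounded in general. We have not analyzed quadrature errors, inexact algebraic solves or the cost of the coarse eigensolver. The constants $C_*$ and $c_*$ have not been computed, and no numerical experiments are reported. For linear coarse elements we have proved only first order uniformly in the gap, and we have not determined whether this order is sharp.

\begin{thebibliography}{99}
\bibitem{AJSS} A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford, Perron--Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, Proc. ACM--SIAM Symposium on Discrete Algorithms, 2019.
\bibitem{BrennerScott} S. Brenner and L. R. Scott, The Mathematical Theory of Finite Element Methods, 3rd ed., Springer, 2008.
\bibitem{CCM} E. Canc\`es, R. Chakir and Y. Maday, Numerical analysis of nonlinear eigenvalue problems, J. Sci. Comput., 45 (2010), 90--117.
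\bibitem{DWXZ} H. Dang, Y. Wang, H. Xie and C. Zhou, Enhanced error estimates for augmented subspace method, arXiv:2106.00548.
\bibitem{EarleVanKoten} G. Earle and B. Van Koten, Aggregation methods for computing steady-states in statistical physics, arXiv:2209.11164.
\bibitem{Frankova} P. Fra\v{n}kov\'a, M. Hanu\v{s}, H. Kopincov\'a, R. Ku\v{z}el, I. Marek, I. Pultarov\'a, P. Van\v{e}k and Z. Vastl, Convergence theory for the exact interpolation scheme with approximation vector used as the first column of the prolongator: the partial eigenvalue problem, preprint.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.
\bibitem{Henning} P. Henning, The dependency of spectral gaps on the convergence of the inverse iteration for a nonlinear eigenvector problem, arXiv:2202.07593.
\bibitem{KGB} D. Kushnir, M. Galun and A. Brandt, Efficient multilevel eigensolvers with applications to data analysis tasks, IEEE Trans. Pattern Anal. Mach. Intell., 32 (2010), 1377--1391.
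\bibitem{LiZhengZhang} J. Li, S. Zheng and X. Zhang, Global convergence of an efficient splitting method for the defocusing Gross--Pitaevskii ground state problem, arXiv:2609.13509.
\bibitem{LiangXu} Q. Liang and X. Xu, A two-level additive Schwarz method for computing interior multiple and clustered eigenvalues of symmetric elliptic operators, arXiv:2604.13889.
\bibitem{LinXie} Q. Lin and H. Xie, A multi-level correction scheme for eigenvalue problems, Math. Comp., 84 (2015), 71--88.
\bibitem{MelenkBabuska} J. M. Melenk and I. Babu\v{s}ka, The partition of unity finite element method: basic theory and applications, Comput. Methods Appl. Mech. Engrg., 139 (1996), 289--314.
\bibitem{NitscheSchatz} J. A. Nitsche and A. H. Schatz, Interior estimates for Ritz--Galerkin methods, Math. Comp., 28 (1974), 937--958.
\bibitem{Noda} T. Noda, Note on the computation of the maximal eigenvalue of a non-negative irreducible matrix, Numer. Math., 17 (1971), 382--386.
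\bibitem{StrangFix} G. Strang and G. J. Fix, An Analysis of the Finite Element Method, Prentice-Hall, 1973.
\bibitem{TheisenStamm} L. Theisen and B. Stamm, A scalable two-level domain decomposition eigensolver for periodic Schr\"odinger eigenstates in anisotropically expanding domains, arXiv:2311.08757.
\bibitem{Wachspress} E. L. Wachspress, Iterative Solution of Elliptic Systems, Prentice-Hall, 1966.
\bibitem{XieXie} H. Xie and M. Xie, A multigrid method for ground state solution of Bose--Einstein condensates, Commun. Comput. Phys., 19 (2016), 648--662.
\bibitem{XuXieZhang} F. Xu, H. Xie and N. Zhang, A parallel augmented subspace method for eigenvalue problems, arXiv:1908.10251.
\bibitem{XuZhou} J. Xu and A. Zhou, A two-grid discretization scheme for eigenvalue problems, Math. Comp., 70 (2001), 17--25.
\end{thebibliography}
\end{document}
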